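\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal Splitting for Variational Inequalities in Hilbert Spaces\\
with a Separate Budget for Each Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider variational inequalities for a sum of $m$ monotone
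operators in which each operator, and also the feasible set, has its own
budget of oracle calls. A summand may be nonsmooth and evaluated explicitly,
nonsmooth and accessed by its resolvent, Lipschitz continuous, or the gradient
of a smooth convex function. For every mixture of these types, all constants
and all budgets, we determine the best accuracy that a deterministic method
can guarantee, up to universal factors. In particular, these factors do not
depend on $m$. The upper bound is attained by one algorithm that calls each
operator at its own rate. The lower bound shows that the errors due to the
individual operators add up, however far apart their scales are and however
the order of the calls is adapted. For explicit nonsmooth splitting we also
find the optimal accuracy when projections are replaced by separating
hyperplanes.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, $C$ is a nonempty closed convex
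subset of the ball $B_R=\{x\in\HH:\|x\|\le R\}$, and $P_C$ and $N_C$ are its
orthogonal projection and its normal cone. Given maximal monotone operators
$T_1,\dots,T_m$ with domain $\HH$, we put $T=T_1+\dots+T_m$ and study the
problem
\begin{equation}\label{problem}
\text{find } x_*\in C \text{ and } u_*\in T(x_*) \text{ with }
\la u_*,x-x_*\ra\ge0\quad\forall\,x\in C .
\end{equation}

A splitting method works with one summand at a time. Its designer must decide
how often to call each summand, whether to pay for a resolvent or settle for an
explicit evaluation, and whether to project onto $C$ or only onto a separating
halfspace. Bello Cruz and D\'iaz Mill\'an \cite{BD}, building on
\cite{NB,Fuk,BI}, proved weak convergence of a method that takes the cheap
option in both places, and argued that this saves work. Here we compute what
each of these decisions is worth. We divide $\{1,\dots,m\}$ into four sets,
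any of which may be empty:
\begin{itemize}
\item[$I_1$:] the values of $T_i$ have norm at most $M_i$, and a call returns
an element of $T_i(x)$;
\item[$I_2$:] the values of $T_i$ have norm at most $M_i$, and a call may also
return $(I+\lambda T_i)^{-1}(x)$ for a chosen $\lambda>0$;
\item[$I_3$:] $T_i$ is single-valued and $L_i$-Lipschitz, and a call returns
$T_i(x)$;
\item[$I_4$:] $T_i=\nabla f_i$ is $L_i$-Lipschitz with $f_i$ convex, and a call
returns $\nabla f_i(x)$.
\end{itemize}
Allow $n_i$ calls to $T_i$ and $n_0$ projections onto $C$, and write
$\bar n_i=\min\{n_i,n_0\}$. We prove that the smallest error that a
deterministic method can guarantee lies between two universal multiples of
\begin{equation}\label{formula}
\BB:=R\Big(\sum_{i\in I_1}\frac{M_i^2}{n_i}\Big)^{1/2}
+R\sum_{i\in I_1\cup I_2}\frac{M_i}{\bar n_i}
+R^2\sum_{i\in I_3}\frac{L_i}{\bar n_i}
+R^2\sum_{i\in I_4}\frac{L_i}{\bar n_i^{\,2}} .
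\end{equation}

Methods that call different oracles at different rates are known as sliding
methods. Lan \cite{Lan} treated one smooth and one nonsmooth convex function.
Lan and Ouyang treated two smooth functions \cite{LO1}, and a gradient together
with a Lipschitz operator \cite{LO2}. Projections were separated from
subgradient evaluations in \cite{TJNO}, and constraint evaluations from
operator evaluations in \cite{WLO}. The closest upper bound that we know is due
to Kovalev and Borodich \cite{KB}. They handle finitely many gradients and
Lipschitz operators by nesting one loop per level, at the price of a factor
exponential in the number of levels.

The closest lower bounds are those of Woodworth and Srebro \cite{WS}, which
develop a construction of \cite{AS}. They give the optimal \emph{total} number
of gradient and proximal calls for convex summands with \emph{equal} constants.
Their argument proceeds in rounds during which half of the summands are called,
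so it is suited to comparable budgets. Summands of very different scales can be
placed in orthogonal subspaces, but then they share the available $R^2$. For
smooth functions this gives only the largest of the numbers $L_iR^2/n_i^2$,
rather than their sum. These arguments therefore leave open whether summands of
well separated scales interfere with each other at all. Formula \eqref{formula}
says that they interfere as much as summands of equal scale do.

The proof has two main ingredients. For the upper bound we add a \emph{concave}
quadratic term to the model used in dual averaging \cite{Nes09}. This term
keeps the averages of the points seen by the different operators close to each
other, whatever their rates. The vectors stored in it play a role similar to
the multipliers in Spingarn's method \cite{Spi}. Within this scheme we use the
extragradient step of \cite{Kor} and the acceleration of \cite{Nes83}. For the
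lower bound we build a chain adaptively, as in \cite{WS}, but each call adds a
link whose weight depends on the operator called. All scales are then estimated
at once by an inequality for interlaced partitions, Lemma~\ref{blocks}.

Section~\ref{prelim} fixes the oracle model and proves the two basic lemmas.
Section~\ref{algorithm} states the algorithm. Its error bound is proved in
Subsection~\ref{convergence}, its optimality in Subsection~\ref{optimality},
and the version with separating hyperplanes in Subsection~\ref{relaxed}.
Section~\ref{remarks} gives examples and lists what is not covered.

\section{Preliminary Results}\label{prelim}

We measure the error of a point $y\in C$ by
\[
\gap(y):=\sup\{\la u,y-x\ra: x\in C,\ u\in T(x)\},
\]
and we put $\gap(y)=+\infty$ for $y\notin C$. By Minty's lemma, $\gap(y)=0$
exactly when $y$ solves \eqref{problem}; see Section~2 of \cite{BD}.

\begin{definition}
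Fix $I_1,\dots,I_4$, positive constants $R,M_i,L_i$ and integers
$n_0,\dots,n_m\ge1$, with $n_i\ge3$ for $i\in I_3$. An \emph{instance} consists
of $C$, the operators $T_i$, and a selection of each $T_i$ that answers the
explicit calls. If $T_i$ is a subdifferential, a call may return the function
value as well. A \emph{method} chooses each oracle, each argument and finally
an output $\hat x$ as arbitrary functions of the preceding answers. It calls
$P_C$ at most $n_0$ times and $T_i$ at most $n_i$ times. We define
\[
\Err:=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \gap(\hat x).
\]
\end{definition}

In order to obtain bounds on function values at the same time, we set
$\psi_i(y,x)=f_i(y)-f_i(x)$ if $i\notin I_3$ and $T_i=\partial f_i$, and
$\psi_i(y,x)=\sup_{u\in T_i(x)}\la u,y-x\ra$ otherwise. In both cases
$\psi_i(\cdot,x)$ is convex, it is $M_i$-Lipschitz for $i\in I_1\cup I_2$, and
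\begin{equation}\label{psi}
\la u,y-x\ra\le\psi_i(y,x)\le\la u',y-x\ra
\qquad\forall\,u\in T_i(x),\ u'\in T_i(y).
\end{equation}

Our algorithm updates a quadratic function
\begin{equation}\label{Q}
Q(x)=\tfrac12\|x\|^2+\ell(x)-\tfrac12\sum_{i=1}^m\kappa_i\|D_i-E_ix\|^2,
\end{equation}
where $\ell$ is affine with gradient $G$, $\kappa_i>0$, $D_i\in\HH$ and
$E_i\in\RR$. We call $E=(E_i)$ \emph{admissible} if
$\sum_i\kappa_iE_i^2\le\frac12$. In that case
\begin{equation}\label{centre}
Q(x)=\min Q+\frac\mu2\|x-y\|^2,\qquad
\mu=1-\sum_i\kappa_iE_i^2\ge\frac12,\qquad
y=-\frac1\mu\Big(G+\sum_i\kappa_iE_iD_i\Big).
\end{equation}

\begin{lemma}\label{move}
Let $E$ and $E'=E+e$ be admissible and let $B$ be maximal monotone. Define
\begin{equation}\label{z}
\lambda=1-\sum_i\kappa_iE_iE_i',\qquad v=-G-\sum_i\kappa_iE_i'D_i,\qquad
z=(\lambda I+B)^{-1}(v),\qquad b=v-\lambda z\in B(z).
\end{equation}
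Let $Q'$ be the function \eqref{Q} with data $E_i'$, $D_i'=D_i+e_iz$ and
$\ell'=\ell+\la b,\cdot-z\ra$. Then:
\begin{itemize}
\item[\bf(a)] $z$ minimizes $Q'$, and $\min Q'\ge\min Q+\frac14\|z-y\|^2$;
\item[\bf(b)] $\min\,(Q'+\la d,\cdot-z\ra)\ge\min Q'-\|d\|^2$ for every $d\in\HH$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality $\lambda\ge\frac12$, so $z$ is well defined.
Since $D_i'-E_i'z=D_i-E_iz$, we have $Q'(z)=Q(z)$ and
\[
\nabla Q'(z)=z+G+b+\sum_i\kappa_iE_i'(D_i-E_iz)=\lambda z-v+b=0 .
\]
Now (a) follows from \eqref{centre} for $Q$, and (b) from \eqref{centre} for $Q'$.
\end{proof}

The next lemma is the basis of the lower bounds. Let $a_1,\dots,a_N$ be a word
in a finite alphabet, and call $0,1,\dots,N$ the \emph{sites}. For a letter
$a$, cut the list of sites between $t-1$ and $t$ whenever $a_t=a$. The
resulting intervals are the \emph{$a$-blocks}, and $b_a$ denotes their number.
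Suppose that positive numbers $p_a,k_a$ satisfy
\begin{equation}\label{weights}
\sum_ap_a=1,\qquad p_a\le\frac12,\qquad\sum_a\frac{p_ab_a}{k_a}\le1 .
\end{equation}
Let every $a$-block put the mass $p_a/k_a$ on its first site and the same mass
on its last site, and let $\nu_t>0$ be the total mass at $t$. Thus
$\sum_t\nu_t\le2$. We write $\|\xi\|_\nu^2=\sum_t\nu_t\xi_t^2$.

\begin{lemma}\label{blocks}
Let $\xi_0,\dots,\xi_N$ be a monotone sequence. For each letter $a$, let
$t\mapsto c_a(t)$ be constant on the $a$-blocks, and put
$F_t=\sum_ap_ak_a|\xi_t-c_a(t)|$. Then
\[
\|F\|_\nu\ge\frac{|\xi_N-\xi_0|}{36\pi}\ge\frac{|\xi_N-\xi_0|}{114}.
\]
\end{lemma}

\begin{proof}
After an affine change we may assume $0=\xi_0\le\dots\le\xi_N=1$. For all but
finitely many $s\in(0,1)$ there is a unique $t$ with $\xi_{t-1}<s<\xi_t$. Call
the letters $a\ne a_t$ \emph{active} at $s$. For an active letter, $t-1$ and
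$t$ belong to the same $a$-block $[l_a,r_a]$. Let $c_a$ be the constant on this
block, and set
\[
h_a=\xi_{r_a}-\xi_{l_a},\qquad d_a=p_ak_a|s-c_a|,\qquad q_a=\frac{p_a}{k_ah_a}.
\]
These quantities depend on $s$, and the sums below run over the active letters.
Up to a finite set, a given block $[l,r]$ occurs exactly for
$s\in(\xi_l,\xi_r)$. Hence \eqref{weights} gives
\begin{equation}\label{b1}
\int_0^1\sum_aq_a\,ds\le1 .
\end{equation}
The integral of $(|s-c|/h)^{1/2}$ over an interval of length $h$ is at least
$\sqrt2\,h/3$, which is its value when $c$ is the midpoint. The active letters
have total weight at least $\frac12$. Therefore
$\beta(s):=\sum_a\sqrt{d_aq_a}=\sum_ap_a(|s-c_a|/h_a)^{1/2}$ satisfies
\begin{equation}\label{b2}
\int_0^1\beta\,ds\ge\frac{\sqrt2}{3}\int_0^1\sum_ap_a\,ds\ge\frac{\sqrt2}{6}.
\end{equation}

For fixed $s$, arrange the active letters in two lists: those with $c_a\ge s$
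by increasing $l_a$, and those with $c_a<s$ by decreasing $r_a$. Break ties
arbitrarily. Let $U_a$ be the sum of $d_{a'}$ over the letters $a'$ of the list
of $a$, up to and including $a$.

Suppose that $a$ is in the first list and $a'$ is such a letter. Then
$l_{a'}\le l_a<t\le r_{a'}$, so the site $l_a$ lies in $[l_{a'},r_{a'}]$.
Moreover $\xi_{l_a}<s\le c_{a'}$, so $|s-c_{a'}|\le|\xi_{l_a}-c_{a'}|$. It
follows that $U_a\le F_{l_a}$. Symmetrically, $U_a\le F_{r_a}$ for $a$ in the
second list. Integrating block by block, we get
\begin{equation}\label{b3}
\int_0^1\sum_aq_aU_a^2\,ds\le
\sum_{\text{letters }a}\ \sum_{a\text{-blocks }[l,r]}\frac{p_a}{k_a}(F_l^2+F_r^2)
=\|F\|_\nu^2 .
\end{equation}

We finish with the device from Hardy's proof of Carlson's inequality
\cite{Har}. Let $\theta>0$. The $U_a$ are partial sums of the $d_a$, so the sum
of $d_a/(\theta^2+U_a^2)$ over either list is at most
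$\int_0^\infty(\theta^2+u^2)^{-1}du=\pi/(2\theta)$. By the Cauchy--Schwarz
inequality,
\[
\beta(s)^2\le\frac\pi\theta\sum_aq_a(\theta^2+U_a^2).
\]
Together with \eqref{b1}--\eqref{b3} this gives
$\frac1{18}\le\int_0^1\beta^2ds\le\pi(\theta+\|F\|_\nu^2/\theta)$. The infimum
of the right-hand side over $\theta>0$ is $2\pi\|F\|_\nu$.
\end{proof}

\section{A Multirate Splitting Algorithm}\label{algorithm}

We first fix the parameters. Let $k_0$ be the largest power of two not
exceeding $n_0$. For $i\ge1$, let $k_i$ be the largest power of two not
exceeding $\bar n_i$, with the further requirement $2k_i+1\le n_i$ if
$i\in I_3$. Then $k_i$ divides $k_0$. Moreover $k_i\ge\bar n_i/4$ for
$i\in I_3$, and $k_i\ge\bar n_i/2$ otherwise. Put $M_i:=L_iR$ for $i\in I_3$, and
\begin{equation}\label{param}
V=\Big(\sum_{i\in I_1}\frac{M_i^2}{n_i}\Big)^{1/2},\quad
W=\sum_{i\notin I_4}\frac{M_i}{k_i},\quad
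\Gamma=\sum_{i\in I_4}\frac{L_i}{k_i^2},\quad
\frac1A=16\,\Gamma+\frac{4W+3V}{R}.
\end{equation}
Let $\sigma_k=Ak^2/k_0^2$ and $\alpha_k=\sigma_k-\sigma_{k-1}$.

For each $i$, split the iterations $1,\dots,k_0$ into $k_i$ consecutive groups
of equal size, called the \emph{windows} of $i$. The \emph{weight} $\tau$ of a
window is the sum of its $\alpha_k$, and $\sigma^+$ denotes the value of
$\sigma_k$ at its last iteration. The $j$-th window has $\tau=A(2j-1)/k_i^2$
and $\sigma^+=Aj^2/k_i^2$. Hence
\begin{equation}\label{window}
\tau\le\frac{2A}{k_i},\qquad\frac{\tau^2}{\sigma^+}\le\frac{4A}{k_i^2}.
\end{equation}
Below, $\mathbf e_i$ is the $i$-th unit vector of $\RR^m$,
$\mathbf 1=\sum_i\mathbf e_i$, and a vector of $\HH$ is identified with the
corresponding constant operator.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Inner Step} $\mathrm{Step}(e,B)$. Compute $z$ and $b$ by \eqref{z}. Replace
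$E_i$ by $E_i+e_i$, $D_i$ by $D_i+e_iz$, and $\ell$ by $\ell+\la b,\cdot-z\ra$.

{\bf Output.} $z$.
\end{minipage}}\end{center}

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm A.}

\smallskip
{\bf Initialization Step.} Set $x^0=0$, $\ell=0$, $D_i=0$, $E_i=0$. Set
$\kappa_i=M_ik_i/(16A^2W)$ for $i\notin I_4$ and $\kappa_i=1$ for $i\in I_4$.
For $i\in I_3$ compute $T_i(0)$ and let $\tilde T_i=T_i-T_i(0)$. Put
$h=\sum_{i\in I_3}T_i(0)$.

\smallskip
{\bf Iterative Step} ($k=1,\dots,k_0$). For each $i$ that has a window starting
at $k$, with data $\tau,\sigma^+$, do the following.
\begin{itemize}
\item[$I_1$:] Let $r=\lfloor n_i/k_i\rfloor$. Repeat $r$ times: compute
$z=\mathrm{Step}(\frac\tau r\mathbf e_i,0)$, take $u\in T_i(z)$, and add
$\frac\tau r\la u,\cdot-z\ra$ to $\ell$.
\item[$I_2$:] Perform $\mathrm{Step}(\tau\mathbf e_i,\tau T_i)$.
\item[$I_3$:] With $y$ as in \eqref{centre}, compute $u=\tilde T_i(y)$ and
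$z=\mathrm{Step}(\tau\mathbf e_i,\tau u)$. Add
$\tau\la\tilde T_i(z)-u,\cdot-z\ra$ to $\ell$.
\item[$I_4$:] Subtract $\frac12\kappa_i\|D_i\|^2$ from $\ell$, then reset
$D_i=0$ and $\kappa_i=L_i/\sigma^+$. Compute $z=\mathrm{Step}(\tau\mathbf e_i,0)$
and store $g_i=\nabla f_i\big((\sigma_{k-1}x^{k-1}+\tau z)/\sigma^+\big)$.
\end{itemize}
Then compute
\[
z^k=\mathrm{Step}\Big(-\alpha_k\mathbf 1,\ N_C+\alpha_k\Big(h+\sum_{i\in I_4}g_i\Big)\Big),
\qquad
x^k=\Big(1-\frac{\alpha_k}{\sigma_k}\Big)x^{k-1}+\frac{\alpha_k}{\sigma_k}z^k .
\]
{\bf Output.} $\hat x=x^{k_0}$.
\end{minipage}}\end{center}

Computing $z^k$ takes one projection onto $C$, and a step for $i\in I_2$ takes
one resolvent of $T_i$. All other inner steps are given by explicit linear
formulas. The order of the calls is fixed in advance, and $O(m)$ vectors are
stored. The constant term of $\ell$ is needed only for the analysis.

\subsection{Convergence Analysis}\label{convergence}

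We first check that the algorithm is well defined and that the minimum of $Q$
decreases very little.

\begin{proposition}\label{invariants}
Algorithm A has the following properties.
\begin{itemize}
\item[\bf(a)] $E$ is always admissible, and $E_i=0$ at the end of each window of $i$.
\item[\bf(b)] The budgets are respected, and $\hat x=A^{-1}\sum_k\alpha_kz^k\in C$.
\item[\bf(c)] At termination, $\min Q\ge-4A^2V^2$.
\end{itemize}
\end{proposition}

\begin{proof}
(a): In a window, $E_i$ rises from $0$ to $\tau$ and then loses $\alpha_k$ at
each iteration. So it stays in $[0,\tau]$ and returns to $0$. By \eqref{window}
and \eqref{param},
\[
\sum_i\kappa_iE_i^2\le\sum_{i\notin I_4}\frac{M_i}{4k_iW}+4A\Gamma\le\frac14+\frac14 .
\]

(b): There are $k_0$ projections. The number of calls to $T_i$ is
$k_i\lfloor n_i/k_i\rfloor$, $k_i$, $2k_i+1$ or $k_i$, according to the type.
Finally $\sigma_kx^k=\sigma_{k-1}x^{k-1}+\alpha_kz^k$ and $z^k\in C$.

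(c): Initially $\min Q=0$. An inner step does not decrease $\min Q$, by
Lemma~\ref{move}(a). The reset for $i\in I_4$ occurs when $E_i=0$, so it leaves
$Q$ unchanged. For $i\in I_3$ we have $\tau L_i\le2AW/R\le\frac12$. By
Lemma~\ref{move}, the inner step and the subsequent correction together change
$\min Q$ by at least $(\frac14-\tau^2L_i^2)\|z-y\|^2\ge0$. For $i\in I_1$, each
correction lowers $\min Q$ by at most $(\tau/r)^2M_i^2$. The numbers $\tau/r$
add up to $A$ and are at most $2A/(k_ir)\le4A/n_i$. So the total loss due to $i$
is at most $4A^2M_i^2/n_i$.
\end{proof}

\begin{theorem}\label{upper}
The output of Algorithm A satisfies $\sum_i\psi_i(\hat x,x)\le32\,\BB$ for all
$x\in C$. In particular, $\gap(\hat x)\le32\,\BB$.
\end{theorem}

\begin{proof}
Fix $x\in C$. We sort the terms of $\frac12\|x\|^2-Q(x)$ at termination, when
$E=0$, according to their origin. The normal vectors $w^k\in N_C(z^k)$
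contribute $\sum_k\la w^k,z^k-x\ra\ge0$.

A summand $i\in I_1\cup I_2$ contributes
\[
\Sigma_i=\sum\gamma\la u,z-x\ra+\tfrac12\kappa_i\|D_i\|^2 .
\]
Here the sum runs over its own inner steps, $u\in T_i(z)$, and the weights
$\gamma=e_i$ add up to $A$. Since $D_i=\sum\gamma z-A\hat x$, inequality
\eqref{psi}, convexity and Lipschitz continuity give
\begin{equation}\label{nonsmooth}
\Sigma_i\ge A\psi_i(\hat x,x)-M_i\|D_i\|+\tfrac12\kappa_i\|D_i\|^2
\ge A\psi_i(\hat x,x)-\frac{M_i^2}{2\kappa_i}.
\end{equation}

For $i\in I_3$ the same argument applies to $\tilde T_i$ and the function
$\la\tilde T_i(x),\cdot-x\ra$, because $\|\tilde T_i(x)\|\le L_iR=M_i$. Through
$h$, this summand also contributes $A\la T_i(0),\hat x-x\ra$. So its total
contribution $\Sigma_i$ satisfies \eqref{nonsmooth} as well.

Now let $i\in I_4$. Consider one of its windows $\{j+1,\dots,j'\}$, so that
$\sigma^+=\sigma_{j'}$, and let $w$ be the point at which $g_i$ is computed. At
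the end of the window, $D_i=\tau z-\sum_{k=j+1}^{j'}\alpha_kz^k=\sigma^+(w-x^{j'})$.
The window contributes
\[
S=\sum_{k=j+1}^{j'}\alpha_k\la g_i,z^k-x\ra+\frac{L_i\sigma^+}{2}\|w-x^{j'}\|^2 .
\]
The affine function $\varphi=f_i(w)+\la g_i,\cdot-w\ra$ satisfies
$\varphi\le f_i\le\varphi+\frac{L_i}2\|\cdot-w\|^2$. Therefore
\[
\sigma_{j'}f_i(x^{j'})\le\sigma_j\varphi(x^j)+\tau\varphi(x)+S
\le\sigma_jf_i(x^j)+\tau f_i(x)+S .
\]
Summing over the windows shows that $i$ contributes at least $A\psi_i(\hat x,x)$.

By Proposition~\ref{invariants}(c), all contributions together are at most
$R^2/2+4A^2V^2$. Since $\sum_{i\notin I_4}M_i^2/(2\kappa_i)=8A^2W^2$, we obtain
from \eqref{param}
\[
\sum_i\psi_i(\hat x,x)\le\frac{R^2}{2A}+A(8W^2+4V^2)\le8R^2\Gamma+4RW+3RV\le32\,\BB .
\]
The bound on the gap follows from \eqref{psi}.
\end{proof}

\subsection{Optimality}\label{optimality}

From now on $\HH$ is infinite-dimensional. The hard instances are built while
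the method runs. In each case we check that the answers given agree with the
final instance. Since the method is deterministic, it then behaves on that
instance exactly as it did during the construction.

We shall use the following observation. Let $T=\partial f$ and
$x_*,\hat x\in C$, and put $x_s=x_*+s(\hat x-x_*)$. If $f(x_s)=s\delta$ for all
small $s\ge0$, then $\la u,\hat x-x_s\ra=(1-s)\delta$ for all small $s>0$ and
all $u\in\partial f(x_s)$. Thus
\begin{equation}\label{ray}
f(x_s)=s\delta\ \text{ for all small }s\ge0\quad\Longrightarrow\quad\gap(\hat x)\ge\delta .
\end{equation}

The first term of $\BB$ comes from a direct sum of the classical examples of
\cite{NY}.

\begin{proposition}\label{directsum}
For every method there is an instance with $C=B_R$ and $\gap(\hat x)\ge RV/\sqrt2$.
\end{proposition}

\begin{proof}
We may assume $I_1\ne\emptyset$. Let $T_i=0$ for $i\notin I_1$. For $i\in I_1$
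let $T_i=\partial f_i$, where
\[
f_i(x)=M_i\max_{1\le r\le n_i+1}\big(\rho_i-\la v_{i,r},x\ra\big).
\]
The $v_{i,r}$ are orthonormal, and the $\rho_i>0$ are proportional to
$M_i/(n_i+1)$ with $\sum_i(n_i+1)\rho_i^2=R^2$. The oracle uses the least
maximizing index.

Choose $v_{i,r}$ at the $r$-th call to $T_i$, orthogonal to all arguments so
far, including the current one. At that call all later pieces tie with the
$r$-th, so the answer does not depend on them. Choose the remaining vectors at
the end, orthogonal to all arguments and to $\hat x$. Then
$f_i(\hat x)\ge M_i\rho_i$. All pieces vanish at
$x_*=\sum_{i,r}\rho_iv_{i,r}\in B_R$. Hence \eqref{ray} gives
$\gap(\hat x)\ge\sum_iM_i\rho_i=R\big(\sum_iM_i^2/(n_i+1)\big)^{1/2}\ge RV/\sqrt2$.
\end{proof}

The other three terms come from a single construction. Let $J$ be one of the
sets $I_1\cup I_2$, $I_3$, $I_4$, assumed nonempty, and let $\chi$ map $J$ onto
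$\{1,\dots,q\}$. Give the letter $\chi(i)$ to each call to $T_i$ with $i\in J$,
give the letter $0$ to each projection, and ignore all other calls. A
\emph{run} is a maximal sequence of consecutive calls with the same letter. Let
$b_a$ be one plus the number of runs with letter $a$.

Let $k_0,\dots,k_q$ now denote arbitrary positive numbers. For $a\ge1$ define,
in the three cases respectively,
\[
\phi_a=\sum_{\chi(i)=a}\frac{M_i}{k_a},\qquad
\phi_a=\sum_{\chi(i)=a}\frac{L_i}{k_a},\qquad
\phi_a=\sum_{\chi(i)=a}\frac{L_i}{k_a^2}.
\]
Put $\Phi=\sum_{a\ge1}\phi_a$, $p_0=\frac12$ and $p_a=\phi_a/(2\Phi)$.

\begin{proposition}\label{chain}
Suppose that a method satisfies $\sum_{a=0}^qp_ab_a/k_a\le1$, whatever answers
it receives. Then there is an instance on which $\gap(\hat x)$ is at least
\[
\frac{R\,\Phi}{114}\ \text{ if }J=I_1\cup I_2,\qquad
\frac{R^2\Phi}{228}\ \text{ if }J=I_3,\qquad
\frac{R^2\Phi}{228^2}\ \text{ if }J=I_4 .
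\]
\end{proposition}

\begin{proof}
\emph{The instance.} Let $a_1,\dots,a_N$ be the letters of the successive runs.
Then \eqref{weights} holds, and we use the blocks and masses $\nu_t$ of
Lemma~\ref{blocks}. Given orthonormal vectors $v_0,w_0,\dots,v_N,w_N$, associate
with $x\in\HH$ the coordinates
\[
\xi_t=\la v_t,x\ra/\sqrt{\nu_t},\qquad\eta_t=\la w_t,x\ra/\sqrt{\nu_t}.
\]
We identify the span of these vectors with the space of pairs $(\xi,\eta)$,
whose squared norm is $\|\xi\|_\nu^2+\|\eta\|_\nu^2$. Inside the span, define
\[
C=\Big\{(\xi,\eta):\ \tfrac R2=\xi_0\ge\dots\ge\xi_N\ge0,\ \
\xi\text{ is constant on the $0$-blocks},\ \ \|\eta\|_\nu\le\tfrac R{\sqrt2}\Big\}.
\]
Since $\sum_t\nu_t\le2$, we have $C\subseteq B_R$. The point $x_*=(\xi^*,0)$
with $\xi^*\equiv R/2$ belongs to $C$.

For a site $t$ in an $a$-block $Y$, of total mass $\nu(Y)$, put
\[
(\Pi_a\xi)_t=\sum_{t'\in Y}\frac{\nu_{t'}}{\nu(Y)}(\xi_t-\xi_{t'}),\qquad
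(K_a\xi)_t=\sum_{t'\in Y}\frac{\nu_{t'}}{\nu(Y)}\operatorname{sign}(t'-t)\,(\xi_t-\xi_{t'}).
\]
Both maps are linear, act block by block, and vanish at $\xi^*$. The map $\Pi_a$
subtracts the block means, so it is an orthogonal projector. By Jensen's
inequality, $\|K_a\xi\|_\nu^2\le2\|\Pi_a\xi\|_\nu^2\le2\|\xi\|_\nu^2$. If $\xi$
is nonincreasing, then
\begin{equation}\label{dominate}
(K_a\xi)_t\ge|(\Pi_a\xi)_t|\quad\text{for all }t .
\end{equation}
Let $T_i=0$ for $i\notin J$. For $i\in J$ and $a=\chi(i)$ define, in the three
cases respectively,
\[
T_i=\partial\big(M_i\|\Pi_a\xi\|_\nu\big),\qquad
T_i(x)=\frac{L_i}{\sqrt2}\big(K_a^*\eta,-K_a\xi\big),\qquad
T_i=\nabla\Big(\frac{L_i}2\|\Pi_a\xi\|_\nu^2\Big).
\]
In the first case the oracle selects the element of least norm. In the second
case $T_i$ is linear and skew, hence monotone. Each operator has the required
bound or Lipschitz constant.

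\smallskip
\emph{Consistency.} Choose $v_{t-1},w_{t-1}$ when run $t$ begins, orthogonal to
the arguments of all earlier runs. Choose $v_N,w_N$ at the end, orthogonal to
all arguments and to $\hat x$. When run $t$ begins, the letters $a_1,\dots,a_t$
are known. They determine $\nu_0,\dots,\nu_{t-1}$ and all $a_t$-blocks lying
before $t$, and a new $a_t$-block starts at $t$. Every argument $x$ of run $t$
has zero coordinates at all sites $t'\ge t$.

If $a=a_t\ge1$, then $\Pi_a\xi$, $K_a\xi$ and $K_a^*\eta$ vanish at the sites
$t'\ge t$, and their other coordinates depend only on known data. They determine
the answer. This includes the resolvent in the first case, which is
$x-\min\{1,\lambda M_i/\|\Pi_a\xi\|_\nu\}(\Pi_a\xi,0)$, read as $x$ if
$\Pi_a\xi=0$.

If $a_t=0$, then setting the coordinates at the sites $t'\ge t$ to zero maps $C$
into itself and does not increase the distance to $x$. So $P_C(x)$ is the
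projection onto the part of $C$ where those coordinates vanish, and this set
depends only on known data. Thus all calls can be answered in agreement with the
final instance.

\smallskip
\emph{The error.} We may assume $\hat x=(\hat\xi,\hat\eta)\in C$. Then $\hat\xi$
decreases from $R/2$ to $\hat\xi_N=0$, and $\Pi_0\hat\xi=0$. Apply
Lemma~\ref{blocks} with the block means as the constants. With absolute values
taken coordinatewise, it gives
\begin{equation}\label{key}
\Big\|\sum_{a\ge1}\frac{\phi_a}{\Phi}\,k_a\,|\Pi_a\hat\xi|\Big\|_\nu\ge\frac R{114}.
\end{equation}
In the first case, \eqref{ray}, the triangle inequality and \eqref{key} yield
\[
\gap(\hat x)\ge\sum_{a\ge1}\phi_ak_a\|\Pi_a\hat\xi\|_\nu\ge\frac{R\,\Phi}{114}.
\]
In the second case, test the gap at the points $x=(\xi^*,\eta)\in C$. Since
$K_a\xi^*=0$, we have
$\la T(x),\hat x-x\ra=2^{-1/2}\la\eta,\sum_{a\ge1}\phi_ak_aK_a\hat\xi\ra_\nu$.
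Maximizing over $\eta$ and using \eqref{dominate} and \eqref{key}, we get
\[
\gap(\hat x)\ge\frac R2\Big\|\sum_{a\ge1}\phi_ak_aK_a\hat\xi\Big\|_\nu\ge\frac{R^2\Phi}{228}.
\]
In the third case, test the gap at $(x_*+\hat x)/2$. By convexity of
$\|\cdot\|_\nu^2$ and \eqref{key},
\[
\gap(\hat x)\ge\frac14\sum_{a\ge1}\phi_ak_a^2\|\Pi_a\hat\xi\|_\nu^2
\ge\frac\Phi4\Big(\frac R{114}\Big)^2 .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every $m$, every division into types, all constants and all budgets,
\[
10^{-6}\,\BB\le\Err\le32\,\BB .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{upper}. For the lower bound we apply
Proposition~\ref{chain} twice to each nonempty $J$, both times with $k_0=n_0+1$.

First give each $i\in J$ its own letter, with $k_{\chi(i)}=n_i+1\le2n_i$. Next
give all $i\in J$ the letter $1$, with $k_1=n_0+2\le3n_0$; here the runs
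alternate between the two letters. In both applications $b_a\le k_a$ for all
$a$, so the hypothesis holds.

Since $\bar n_i^{-1}\le n_i^{-1}+n_0^{-1}$ and
$\bar n_i^{-2}\le n_i^{-2}+n_0^{-2}$, the last three terms of \eqref{formula}
are at most $5\cdot114\Err$, $5\cdot228\Err$ and $13\cdot228^2\Err$. The first
term is at most $\sqrt2\Err$ by Proposition~\ref{directsum}. The four
coefficients add up to less than $10^6$.
\end{proof}

If $I_3=\emptyset$, all the hard operators are subdifferentials. By \eqref{psi}
and Theorem~\ref{upper}, the same two-sided estimate then holds for minimizing
$\sum_if_i$ over $C$, with the error measured in function values.

\subsection{Relaxed Projections}\label{relaxed}

We turn to the setting of \cite{BD} with a known Slater point. All summands
belong to $I_1$, and
\[
C=\{x\in B_R:c(x)\le0\},
\]
where $c$ is convex and $1$-Lipschitz, and $c(0)\le-\rho$ for a given
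$\rho\in(0,R/4]$. The method cannot project onto $C$. Instead it may ask $n_0$
times for the value and a subgradient of $c$, which at an infeasible point
provide a separating hyperplane. Let $\Err'$ be the minimax error in this model,
and put $M=\sum_iM_i$.

\begin{theorem}\label{halfspace}
$\Err'$ lies between two positive universal multiples of
\[
R\Big(\sum_i\frac{M_i^2}{n_i}\Big)^{1/2}+R\sum_i\frac{M_i}{n_i}
+MR\min\Big\{1,\frac{R}{\rho\sqrt{n_0}}\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} The point $0$ is feasible and has gap at most $MR$. This
settles the case in which the minimum equals $1$. Otherwise let
$\Lambda=MR/\rho$ and $c^+=\max\{c,0\}$. Run Algorithm A on $B_R$, where
projections need no oracle, with the additional explicit summand
$\partial(\Lambda c^+)$ of budget $n_0$. By Theorem~\ref{upper}, its output
$\bar x$ satisfies
\[
\sum_i\psi_i(\bar x,x)+\Lambda c^+(\bar x)\le
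32R\Big(V+\sum_i\frac{M_i}{n_i}+\frac{2\Lambda}{\sqrt{n_0}}\Big)=:\varepsilon
\qquad\forall\,x\in C .
\]
We restore feasibility by moving towards the Slater point, as in \cite{DM}. This
needs the value $c(\bar x)$. Since $n_0>16$ in the present case, we can reserve
one call for it, which changes $\varepsilon$ by a factor of at most $2$. The
point $\hat x=\rho\bar x/(\rho+c^+(\bar x))$ lies in $C$ by convexity, and
$M\|\hat x-\bar x\|\le\Lambda c^+(\bar x)$. Hence $\gap(\hat x)\le2\varepsilon$.

\smallskip
\emph{Lower bound, first two terms.} Take $c\equiv-\rho$, so that $C=B_R$.
Proposition~\ref{directsum} gives the first term. Let $k_i=n_i+1$,
$\Phi=\sum_iM_i/k_i$ and $p_i=M_i/(k_i\Phi)$. If some $p_i>\frac12$, then
$\Phi\le2V$, and the second term is covered by the first.

Otherwise, repeat the construction of Proposition~\ref{chain} with one letter
for each summand and without the letter $0$. We may assume $N\ge1$. Put
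\[
\KK'=\{\xi:\tfrac R2=\xi_0\ge\dots\ge\xi_N\},\qquad\KK=\{\xi\in\KK':\xi_N\ge0\},
\]
and let $T_i=\partial f_i$ with
$f_i(x)=\frac{M_i}2\big(\|\Pi_i\xi\|_\nu+\dist_\nu(\xi,\KK)\big)$. The oracle
adds the subgradients of least norm of the two parts. Consistency follows as
before, because setting the coordinates from a site $t\ge1$ onwards to zero maps
$\KK$ into itself.

The set $\KK'$ is a cone with vertex $\xi^*$, and near $\xi^*$ the distances to
$\KK$ and $\KK'$ agree. Let $\xi'$ be the projection of $\hat\xi$ onto $\KK'$.
Then $\xi'_N\le0$, since otherwise lowering this coordinate to $\hat\xi_N=0$
would give a closer point. By \eqref{ray} and Lemma~\ref{blocks},
\[
\gap(\hat x)\ge\sum_i\frac{M_i}2\big(\|\Pi_i\hat\xi\|_\nu+\|\hat\xi-\xi'\|_\nu\big)
\ge\frac\Phi2\sum_ip_ik_i\|\Pi_i\xi'\|_\nu\ge\frac{R\,\Phi}{456}.
\]

\smallskip
\emph{Lower bound, third term.} Fix a unit vector $e$, let $T_i\equiv-M_ie$, and
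let
\[
c(x)=\max_{1\le r\le n_0+1}\Big\la\frac{2\rho}{R}\,e-\frac12v_r,\ x\Big\ra-\rho .
\]
Choose the orthonormal vectors $v_r\perp e$ and the oracle as in
Proposition~\ref{directsum}. The function $c$ is $1$-Lipschitz. Since
$\hat x\perp v_{n_0+1}$, feasibility forces $\la e,\hat x\ra\le R/2$. On the
other hand, $C$ contains
\[
\Big(\frac R2+\gamma\Big)e+\frac{R}{2\sqrt{n_0+1}}\sum_rv_r,\qquad
\gamma=\min\Big\{\frac R4,\frac{R^2}{8\rho\sqrt{n_0+1}}\Big\}.
\]
Hence $\gap(\hat x)\ge M\gamma$.
\end{proof}

\section{Final Remarks}\label{remarks}

We illustrate \eqref{formula} in three situations. The symbol $\asymp$ denotes
equality up to universal factors.

\begin{example}[The cost of sliding with many summands]
Let all summands belong to $I_4$ and let $n_0\ge\max_in_i$. Minimizing $f_i$
alone to accuracy $\varepsilon$ takes about $n_i^\circ=R\sqrt{L_i/\varepsilon}$
gradients; assume $n_i^\circ\ge1$. With $n_i=\lceil Kn_i^\circ\rceil$ and
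$K\ge1$, Theorem~\ref{main} gives $\Err\asymp m\varepsilon/K^2$. So the overhead
$K\asymp\sqrt m$ is sufficient, and it is necessary \emph{for every choice of
the $L_i$}, however widely they are spread. For summands in $I_3$, where
$n_i^\circ=L_iR^2/\varepsilon$, the overhead is $K\asymp m$. Thus the
exponential factor of nested sliding can be avoided, but no deterministic method
achieves an overhead independent of $m$.
\end{example}

\begin{example}[Oracles with prices]
Again let all summands belong to $I_4$. Suppose that projections are free, that
a call to $\nabla f_i$ costs $w_i>0$, and that a method may spend
$\Omega\ge2\sum_iw_i$ in total, dividing this amount adaptively. Put
$S=\sum_iL_i^{1/3}w_i^{2/3}$. Then the optimal error is
\[
\asymp R^2S^3/\Omega^2 .
\]
To see this, let $\omega_i=L_i^{1/3}w_i^{2/3}/S$. Algorithm A with
$n_i=\lceil\Omega\omega_i/(2w_i)\rceil$ spends at most $\Omega$ and has error at
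most $128R^2S^3/\Omega^2$. Conversely, use Proposition~\ref{chain}, whose proof
needs no individual budgets, with one letter per summand,
$k_i=2\Omega\omega_i/w_i$ and $k_0=2+\Omega/\min_iw_i$. Then
$\Phi=S^3/(4\Omega^2)$ and $p_i=\omega_i/2$. The hypothesis holds because
$b_0\le k_0$ and $\sum_{i\ge1}p_ib_i/k_i=\sum_iw_ib_i/(4\Omega)\le\frac12$.
\end{example}

\begin{example}[Explicit steps and separating hyperplanes]
Let $M_i=M/m$ and $n_i=n$ for all $i\ge1$, and let $n_0\ge n$. The optimal error
is $\asymp MR/n$ with resolvents and $\asymp MR(1/n+1/\sqrt{mn})$ with explicit
steps. The classical guarantee for $n$ cycles of the incremental method of
\cite{NB} is of order $MR/\sqrt n$. So the decision in \cite{BD} to avoid
resolvents need not cost any accuracy as long as $n\le m$. Avoiding projections
is more expensive. By Theorems~\ref{main} and~\ref{halfspace}, the error term
$MR/n_0$ due to $n_0$ exact projections is matched, for large $n_0$, by about
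$(R/\rho)^2n_0^2$ separating hyperplanes, and by no smaller order.
\end{example}

We close with the limits of these results. The constants have not been
optimized. Algorithm A needs $R$, $M_i$, $L_i$ and the budgets in advance. When
all budgets tend to infinity, every weak cluster point of its outputs solves
\eqref{problem}, because the gap is weakly lower semicontinuous; we do not claim
that the outputs converge.

The lower bounds concern deterministic methods, and randomization is known to
help when the constants are equal \cite{WS}. In Theorem~\ref{main} the hard
feasible set is seen only through projections, although their number may be
arbitrarily large. For a feasible set that is a known ball, we have proved the
matching bound only for summands in $I_1$, in the proof of
Theorem~\ref{halfspace}. Finally, we have not treated a summand that has both a
small budget of resolvents and a separate, larger budget of explicit
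evaluations.

\end{document}
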